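# Sharp Alignment of Ritz Vectors With Projected Eigenvectors in Compressive-Projection PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive-projection principal component analysis uses the Ritz vectors of a covariance matrix in a random subspace as substitutes for its projected eigenvectors. Fowler bounded the resulting angle for the first eigenvector of a highly eccentric covariance. Here, for a uniformly random subspace of dimension $K\ge3$, the expected sine of this angle is determined up to absolute constants for every spectrum and every simple eigenvalue among the first $K$. The answer depends only on the sign of the sum of the inverse eigenvalue gaps and on one explicit number $\kappa$. When that sum is positive and $K\ge5$, the mean squared sine equals $\kappa$ with relative error $O(\sqrt\kappa+1/K)$, and no function of the projected covariance beats the Ritz vector by more than a constant factor. Eigenvectors beyond the first are shown to have an error floor that no eccentricity removes.**

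***Index Terms*—Eigenvector perturbation, principal component analysis (PCA), random projections, Rayleigh–Ritz theory.**

## I. Introduction

Principal component analysis (PCA) requires an eigendecomposition that a small sensor may be unable to afford. In compressive-projection PCA (CPPCA), introduced by Fowler [1], the sensor transmits only random $K$-dimensional projections of its $N$-dimensional data. The decoder computes eigenvectors of the projected covariance and treats them as projections of the true eigenvectors. The basic question about the method is the accuracy of this substitution.

The main theorem of [1] bounds the error for the first eigenvector when one eigenvalue dominates all the others together. Later eigenvectors are handled there by a heuristic deflation argument. Free probability gives exact limits for a fixed number of isolated spikes when $K$ and $N$ grow proportionally [2]. To our knowledge, the size of the error for a general spectrum in finite dimension has not been determined.

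This paper makes two contributions, both for uniformly random projections and simple eigenvalues. First, for $K\ge3$, we find the expected error of each Ritz vector up to absolute constants, with no assumption on eccentricity, the number of spikes, or $K/N$. We also find the leading constant of the mean squared error when that error is small and $K$ is large. Second, we prove a lower bound for all estimators based on the projected covariance, which shows that the error is intrinsic to the projection.

Section II fixes notation and recalls the bound of [1]. Section III states the results, and Section IV gives the two lemmas behind them. Section V discusses related work, Section VI revisits an experiment from [1], and Section VII concludes. Proofs are in the appendices.

## II. Background

### A. Projections and Ritz Vectors

Let $\Sigma$ be a real symmetric $N\times N$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $w_n$. For $2\le K<N$, let $P$ be uniformly distributed among $N\times K$ matrices with orthonormal columns, and put $\widetilde\Sigma=P^T\Sigma P$. Let $\tilde u_1,\dots,\tilde u_K$ be orthonormal eigenvectors of $\widetilde\Sigma$ in order of decreasing eigenvalue, with ties resolved by any measurable rule based on $\widetilde\Sigma$. The Ritz vectors, the normalized projections, and the angles between them are

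$$u_k=P\tilde u_k,\qquad v_n=\frac{PP^Tw_n}{|P^Tw_n|},\qquad \omega_k=\angle(u_k,v_k).$$

Angles are taken between lines, so their sine is a metric. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for orthogonal projection onto $V$. The *compression* of $\Sigma$ to $V$ is $\Pi_V\Sigma|_V$. The constants $c,C>0$, and those implied by $O$, $\lesssim$, and $\asymp$, are absolute.

### B. The Eccentricity Bound

Put $\delta_n=\lambda_n-\lambda_N$ and $\delta=\sum_{n\ge2}\delta_n$. Theorem 2 of [1] states that $\sin\omega_1\le4\delta/(\delta_1|P^Tw_1|^2)$ whenever $\delta_1>0$ and $\delta\le\delta_1|P^Tw_1|^2/5$. By Theorem 3 of [1], for $K\ge3$ this bound has expectation

$$\frac{4\delta(N-2)}{\delta_1(K-2)}.\tag{1}$$

## III. Alignment Analysis

### A. Main Results

For a simple eigenvalue $\lambda_n$, define

$$m_n=\sum_{i\ne n}\frac1{\lambda_n-\lambda_i},\qquad
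\kappa_n=\frac{N-K}{K}\left(\frac{N-1}{m_n^2}\sum_{i\ne n}\frac1{(\lambda_n-\lambda_i)^2}-1\right),\tag{2}$$

with $\kappa_n=\infty$ if $m_n=0$. The expression in parentheses is the variance of the inverse gaps divided by their squared mean.

*Theorem 1:* Let $3\le K<N$ and $1\le k\le K$, and let $\lambda_k$ be simple.

(a) If $m_k>0$, then

$$c\min\{1,\sqrt{\kappa_k}\}\le E\sin\omega_k\le C\min\{1,\sqrt{\kappa_k}\}.\tag{3}$$

If also $K\ge5$, then $E\sin^2\omega_k\asymp\min\{1,\kappa_k\}$ and

$$\left|E\sin^2\omega_k-\kappa_k\right|\le C\kappa_k\left(\sqrt{\kappa_k}+\frac1K\right).\tag{4}$$

(b) If $m_k\le0$, then $E\sin\omega_k\ge c$.

*Proof:* See Appendix V. ■

The lower bound in (3) is not particular to Ritz vectors.

*Theorem 2:* Let $2\le K<N$, and let $\lambda_n$ be simple. Let $f$ be any measurable map from symmetric $K\times K$ matrices to unit vectors in $\mathbb R^K$. The map may depend on $\Sigma$. Then

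$$\Pr\left\{\sin\angle\big(f(\widetilde\Sigma),P^Tw_n\big)\ge c\min\{1,\sqrt{\kappa_n}\}\right\}\ge c.$$

*Proof:* See Appendix IV. ■

### B. First Eigenvector

If $\lambda_1>\lambda_2$, then $m_1>0$ automatically. For a single-spike covariance, $\kappa_1=0$, and we recover the exact alignment of [1, Theorem 1]. The following weakening of (3) is convenient for comparison with (1).

*Corollary 1:* If $3\le K<N$ and $\lambda_1>\lambda_2$, then

$$E\sin\omega_1\le C\sqrt{\frac{N-K}{K(N-1)}}\;\frac{\big(\sum_{i\ge2}\delta_i^2\big)^{1/2}}{\lambda_1-\lambda_2}.\tag{5}$$

*Proof:* See Appendix V. ■

Whenever (1) is below one, we have $\lambda_1-\lambda_2>3\delta_1/4$. The right side of (5) is then at most $C\sqrt K/N$ times (1). There is a further gain because the sum of the $\delta_i$ is replaced by their Euclidean norm.

Eccentricity is also unnecessary. If $\lambda_3=\dots=\lambda_N$ and $\lambda_1-\lambda_2=\varepsilon\delta_1$, then (5) is at most $C/(\varepsilon\sqrt K)$. The two leading eigenvalues may thus be nearly equal, provided $\varepsilon\gg K^{-1/2}$.

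### C. Later Eigenvectors

Approximation 1 of [1] proposes that well-separated eigenvalues make the later angles small as well. Theorem 1 gives a rigorous version of this statement and also shows its limit.

*Corollary 2:* If $3\le K<N$, $2\le k\le K$, and $\lambda_k$ is simple, then

$$E\sin\omega_k\ge c\sqrt{\frac{(N-K)(k-1)}{K(N-k)}}.\tag{6}$$

For positive-definite $\Sigma$, this order is attained once $\lambda_{k-1}/\lambda_k$ and $\lambda_k/\lambda_{k+1}$ are sufficiently large.

*Proof:* See Appendix V. ■

For $K\le N/2$, the expected error is therefore at least of order $\sqrt{(k-1)/K}$, however eccentric the data.

Fowler also noted that classical theory does not identify which eigenvector a given Ritz vector tracks. The sign of $m_n$ supplies the pairing.

*Corollary 3:* Let $3\le K<N$, and let $\lambda_n$ be simple with $\kappa_n\le1$. Put $j=n$ if $m_n>0$, and $j=n-N+K$ if $m_n<0$. Then $1\le j\le K$ and $E\sin\angle(u_j,v_n)\le C\sqrt{\kappa_n}$.

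*Proof:* See Appendix V. ■

## IV. Projection One Dimension at a Time

We reach the random subspace through $N-K$ successive random hyperplanes, and follow two scalars along the way.

Let $T$ be a symmetric operator on a space $V$ of dimension $d+1$. Let $\theta$ be a simple eigenvalue with unit eigenvector $u$, and let $A=(\theta-T)^{-1}$ on $u^\perp$. Call $\theta$ *admissible* if $\operatorname{tr}A>0$. For admissible $\theta$ and a unit vector $v\in V$, define

$$S=\left\|\frac{dA}{\operatorname{tr}A}-I\right\|_F^2,\qquad z=\sin^2\angle(u,v).$$

For $T=\Sigma$, $\theta=\lambda_k$, and $v=w_k$, denote these values by $S_0$ and $z_0=0$. Then

$$\kappa_k=\beta S_0,\qquad \beta=\frac{N-K}{K(N-1)}\in\left[\frac1{K^2},\frac1K\right].\tag{7}$$

*Lemma 1:* Let $d\ge100$, and let the admissible eigenvalue $\theta$ be the $k$th largest. Let $T'$ be the compression of $T$ to a uniformly random hyperplane, and let $v'$ be the normalized projection of $v$. There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\lesssim S^2/d^4$, on which the $k$th eigenvalue of $T'$ is simple and admissible. Its values $S',z'$ give increments $\Delta S=(S'-S)1_{\mathcal G}$ and $\Delta z=(z'-z)1_{\mathcal G}$ satisfying

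$$|E\Delta S|\lesssim\frac{S(1+S)}{d^2},\qquad E(\Delta S)^2\lesssim\frac{S^2(1+S)}{d^2},\tag{8}$$

$$\left|E\Delta z-\frac S{d^2}\right|\lesssim\frac{S(1+\sqrt S)}{d^3}+\frac{z(1+S)}{d^2},\qquad E(\Delta z)^2\lesssim\frac{z^2+zS}{d^2}+\frac{S^2}{d^4}.\tag{9}$$

*Proof:* See Appendix II. ■

Thus $S$ is nearly a martingale, and each step adds about $S/d^2$ to $z$. Summing over $d$ produces $\beta S_0$.

*Lemma 2:* Let $100\le K<N$, and let $\lambda_k$ be simple with $m_k>0$ and $\kappa=\kappa_k\le1$. There are random variables $S_*\ge0$ and $z_*\in[0,1]$ with

$$ES_*^2\lesssim S_0^2,\qquad Ez_*^2\lesssim\kappa^2,\qquad |Ez_*-\kappa|\lesssim\kappa(\sqrt\kappa+1/K).$$

Outside an event of probability $O(\kappa^2)$, the $k$th Ritz value is simple and admissible, its value of $S$ is $S_*$, and $\sin^2\omega_k=z_*$. In particular, (4) holds and $E\sin^4\omega_k\lesssim\kappa^2$.

*Proof:* See Appendix III. ■

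## V. Connections to Other Work

Apart from [1], the closest work is that of Belinschi, Bercovici, Capitaine, and Février [2]. They compute limiting outlier eigenvector overlaps in unitarily invariant models, including compressions, with compactly supported limiting spectra and finitely many fixed spikes. The form of (2) can be anticipated from their theory. Formally, it places the Ritz value at $\lambda_k-(N-K)/m_k$, with the derivative in $\lambda_k$ as the squared overlap. Dividing by $K/N$ gives $1-\kappa_k$, with $N$ in place of $N-1$ in (2). In their regime, they obtain exact limits even for errors of constant order, where we obtain only the order. What is new here is a two-sided finite-dimensional result that is uniform in the spectrum, the index, and $K/N$, and that retains relative accuracy as the error vanishes. Related asymptotics are known for sketched spiked data [3] and for minors of Gaussian matrices [4].

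Deterministic Rayleigh–Ritz bounds such as [5] concern $\angle(u_k,w_k)$, which is typically close to $90^\circ$ when $K\ll N$. Relative perturbation theory [6] and the recent matching bounds of [7] address sample covariance matrices. The latter bounds concern the leading eigenvector, with constants depending on the number of large eigenvalues. The estimator of [8] averages over a separate projection for each data vector, whereas our question concerns a single projection.

Several of our tools are borrowed. The secular equation for compression to a hyperplane is classical [9]. Lemma 2 is a discrete analogue of following a resolvent along a random characteristic, as in [10]. Theorem 2 is a two-point argument in the style of Le Cam. It uses reflection symmetry of random projections, which Qi and Hughes [11] observed in a related setting.

## VI. Comparison With Published Experiments

Fig. 4 of [1] reports average angles for $N=100$, $K=40$, and the spectrum $(10^4,10^3,100,10,1,\dots,1)$. For this example, (1) is about $1.14$ and gives no information. Evaluating (2) gives the following values.

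| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_k$ | 0.00019 | 0.019 | 0.035 | 0.051 |
| $\arcsin\sqrt{\kappa_k}$ | 0.8° | 7.9° | 10.8° | 13.0° |
| Average angle in [1] | 0.7° | 6.6° | 9.6° | 12.0° |

Since $\sqrt{\kappa_k}$ predicts a root mean square, it should somewhat exceed the average. The table is only an illustration, as we have not computed the constant in (4).

## VII. Conclusion

For simple eigenvalues and uniformly random projections with $K\ge3$, the mean and variance of the inverse eigenvalue gaps determine the expected error of the CPPCA substitution up to absolute constants. The results concern a single projection of a given covariance matrix. They do not cover the sampling error from partitioning the data or the convex-set reconstruction stage of the decoder.

## Appendix I: Preliminaries

*Proposition 1* ([12, Corollary 1]): Let $B$ and $\Delta$ be symmetric, and let the two largest eigenvalues of $B$ differ by $g>0$. The sine of the angle between leading eigenvectors of $B$ and $B+\Delta$ is at most $2\|\Delta\|/g$.

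*Proposition 2* ([13, Theorem 8]): A nonzero polynomial $q$ of degree at most four in independent standard Gaussian variables satisfies $\Pr\{|q|\le\varepsilon(Eq^2)^{1/2}\}\le C\varepsilon^{1/4}$.

*Proposition 3:* If $m_n>0$, then $n<N$ and

$$\kappa_n\ge\frac{(N-K)(n-1)}{K(N-n)}.$$

In particular, $m_n>0$ and $\kappa_n\le1$ imply $n\le K$.

*Proof:* The numbers $b_i=(N-1)/(m_n(\lambda_n-\lambda_i))$ sum to $N-1$, and exactly $N-n$ of them are positive. By Cauchy–Schwarz, $\sum b_i^2\ge(N-1)^2/(N-n)$. Substitute this in (2). ■

## Appendix II: Proof of Lemma 1

Rescale $T$ so that $A=I+D$ with $\operatorname{tr}D=0$. Put $Du=0$ and $s=\|D\|_F=\sqrt S$. The hyperplane is $V'=g^\perp$ with $g=\gamma u+h$. Here $h$ is a uniform unit vector in $u^\perp$, and $\gamma$ is independent and symmetric, with $\gamma^2$ distributed as a ratio $\chi_1^2/\chi_d^2$ of independent chi-square variables. Set

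$$\zeta=\frac{|h^TDh|}{s}+\frac{|Dh|^2}{s^2}\le2,\qquad \eta=\frac1d+\gamma^2+\zeta,\qquad \mathcal G=\{s\eta\le c_0\},$$

where $\zeta=0$ if $s=0$, and $c_0$ is a small absolute constant.

Gaussian moment bounds for quadratic forms, together with $\operatorname{tr}D=0$ and $d\ge100$, give $E(d\eta)^{40}\le C$. Markov's inequality yields $\Pr(\mathcal G^c)\lesssim s^4/d^4$. All pointwise estimates below are on $\mathcal G$.

*Step 1: The new eigenpair.* For $0\le\tau\le2\gamma^2$, put $H=D(I-\tau D)^{-1}$ and $x=Hh$. Since $\tau s\le2c_0$,

$$\|H\|_F\le2s,\qquad |x|\le2s\sqrt\zeta,\qquad |h^Tx|\le2s\zeta,\qquad (1+\tau)\zeta\le4\eta.\tag{10}$$

Also $|x|^2=|Dh|^2(1+O(s\eta))$. By (10) and the intermediate value theorem, the equation

$$\gamma^2=\tau\big(1+(1+\tau)h^Tx\big)\tag{11}$$

has a root in $(0,2\gamma^2)$. Take the smallest root. It satisfies $\varrho:=\tau/\gamma^2=1+O(s\eta)$.

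Let $\theta'=\theta-\tau/(1+\tau)$. Direct inversion gives

$$R:=(\theta'-T)^{-1}=(1+\tau)\big[I+(1+\tau)H-(1+1/\tau)uu^T\big].$$

Put $y_1=h+\tau x$ and $y_2=u-(\tau/\gamma)x$. Then

$$g=y_1+\gamma y_2,\qquad \xi:=\frac{\tau}{1+\tau}Rg=\tau y_1-\gamma y_2.$$

Equation (11) says that $\xi\perp g$, so $T'\xi=\theta'\xi$.

An eigenvalue of $T$ in $[\theta',\theta)$ would force $\tau D$ to have an eigenvalue at least one. Some eigenvalue lies below $\theta$, by admissibility. Hence $\theta'$ lies in the open gap just below $\theta$. By interlacing, it is the $k$th eigenvalue of $T'$ and is simple.

Let $L=\operatorname{span}(g,\xi)=\operatorname{span}(y_1,y_2)$ and $W=L^\perp$. For $y\in W$, we have $Ry\in V'$ and $(\theta'-T')Ry=y$. The new inverse-gap operator is therefore $A'=\Pi_WR|_W$. Since $\Pi_Wu=(\tau/\gamma)\Pi_Wx$, we obtain the exact identity

$$\frac{A'}{1+\tau}=I_W+(1+\tau)\Pi_WY\Pi_W,\qquad Y=H-\varrho xx^T.\tag{12}$$

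*Step 2: The change in $S$.* By (10), the Gram matrix of $y_1,y_2$ is $I+O(s\eta)$. Moreover, $\|Y\|_F\lesssim s$, $Yu=0$, and $Yh=(1-\varrho h^Tx)x$. Thus $Yy_1=x+O(s\eta|x|)$ and $|Yy_2|^2\lesssim s^4\eta^2$, which gives

$$\|Y\Pi_L\|_F^2=|Dh|^2+O(S(1+S)\eta^2).$$

Next, $h^TYh=O(s\zeta)$, $h^TYx=O(s^2\zeta)$, and $x^TYx=O(s^3\zeta)$. Using $\tau s\lesssim1$ and $(\tau/\gamma)^2=\varrho\tau$, we find that every $y_i^TYy_j$ is $O(s(1+s)\zeta)$. The Frobenius norm and trace of $\Pi_LY\Pi_L$ have the same bound. Expansion of $H$ gives $\operatorname{tr}Y=O(S(\tau+\zeta))$ and

$$\|Y\|_F^2=\|H\|_F^2-2\varrho x^THx+\varrho^2|x|^4=S+2\gamma^2\operatorname{tr}D^3-2h^TD^3h+O(S^2\eta^2).$$

Let $Q=\|\Pi_WY\Pi_W\|_F^2=\|Y\|_F^2-2\|Y\Pi_L\|_F^2+\|\Pi_LY\Pi_L\|_F^2$. Then $Q\lesssim S$ and

$$Q=S+2\gamma^2\operatorname{tr}D^3-2h^T(D^2+D^3)h+O(S(1+S)\eta^2).\tag{13}$$

The mean eigenvalue of (12) is $1+b$, where $b=(1+\tau)\operatorname{tr}(\Pi_WY)/(d-1)$. The trace bounds and (10) give

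$$|b|\lesssim s(1+s)\eta/d.$$

Since $s/d\le s\eta\le c_0$, we have $|b|\le1/2$ for small $c_0$. Hence $\theta'$ is admissible, and

$$S'=\frac{(1+\tau)^2Q-(d-1)b^2}{(1+b)^2}.$$

Insert (13), and use $\tau=\gamma^2+O(s\eta^2)$ and $1/d\le\eta$. The result is

$$S'-S=2\gamma^2\operatorname{tr}(D^2+D^3)-2h^T(D^2+D^3)h+O\big(S(1+S)\eta^2(1+\eta)^2\big).\tag{14}$$

The two explicit terms nearly cancel in expectation. Their combined unrestricted mean is

$$2\operatorname{tr}(D^2+D^3)\left(\frac1{d-2}-\frac1d\right)=O\left(\frac{S(1+s)}{d^2}\right).$$

These terms are everywhere $O(S(1+s)\eta)$, and $1_{\mathcal G^c}\le s\eta/c_0$. Restricting them to $\mathcal G$ thus changes the mean by $O(S(1+S)/d^2)$. This proves the first bound in (8). The second follows because (14) gives $|\Delta S|\lesssim S(1+s)\eta(1+\eta)^3$.

*Step 3: The change in $z$.* Write $v=\alpha u+e$ with $e\perp u$ and $|e|^2=z=1-\alpha^2$. Define

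$$\psi=(h^Te)^2/z,\qquad \nu=|\Pi_{V'}v|^{-2}-1,$$

with $\psi=0$ if $z=0$. Let $\nu^-$ be $\nu$ with $\gamma$ replaced by $-\gamma$. Both have the law of $\gamma^2$. Hence $\bar\eta=\eta+\psi+\nu+\nu^-$ satisfies $E(d\bar\eta)^{40}\le C$. We have

$$z'=(1+\nu)\big(\alpha^2|\Pi_Wu|^2+X+z-|\Pi_Le|^2\big),\qquad X=2\alpha e^T\Pi_Wu.\tag{15}$$

Taking inner products with $y_1,y_2$ shows that $|\Pi_Lx|^2\lesssim S(1+s)\zeta^2$. Since $|\Pi_Wu|^2=\varrho^2\gamma^2|\Pi_Wx|^2$,

$$|\Pi_Wu|^2=\gamma^2|Dh|^2+O(S(1+s)\eta^3),\qquad |\Pi_Wu|\lesssim s\eta.$$

Similarly, $e^Ty_1=e^Th+O(s\eta\sqrt{z\zeta})$ and $e^Ty_2=O(s\eta\sqrt z)$, so

$$|\Pi_Le|^2=z\psi+O(z(1+S)\bar\eta^2),\qquad |\Pi_Le|^2\lesssim z(\psi+S\eta^2).$$

It follows that $|\Delta z|\lesssim(1+\bar\eta)(z\bar\eta+\sqrt z\,s\eta+S\eta^2)$, which gives the second bound in (9). It also follows that

$$z'-z=\alpha^2\gamma^2|Dh|^2+z(\nu-\psi)+(1+\nu)X+O\Big((1+\bar\eta)\big[S(1+s)\bar\eta^3+z(1+S)\bar\eta^2\big]\Big).$$

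The first two terms have unrestricted mean $(1-z)S/(d(d-2))+O(z/d^2)$. Restriction to $\mathcal G$ changes this by $O(s^3/d^3+zs/d^2)$.

It remains to treat $X$. Replacing $\gamma$ by $-\gamma$ preserves $\mathcal G$ and reflects $W$ across $u^\perp$, so it changes the sign of $X$. Furthermore,

$$|\nu-\nu^-|\le4(1+\nu)(1+\nu^-)|\gamma|\sqrt{z\psi}.$$

Consequently,

$$\big|E[(1+\nu)X1_{\mathcal G}]\big|=\tfrac12\big|E[(\nu-\nu^-)X1_{\mathcal G}]\big|\lesssim zs/d^2.$$

This proves the first bound in (9). ■

## Appendix III: Proof of Lemma 2

By Proposition 3, $k\le K$. Generate the range of $P$ by $N-K$ successive uniformly random hyperplanes. At step $j=0,\dots,N-K-1$, put $d_j=N-1-j$ and $\varepsilon_j=d_j^{-2}$. Comparison with the telescoping sum of $1/(d_j(d_j+1))$ gives

$$\sum_j\varepsilon_j=\beta(1+O(1/K)),\qquad \varepsilon_j\le\beta.$$

Starting from $(S_0,0)$, update $(S_j,z_j)$ by the increments of Lemma 1. Freeze both values permanently as soon as the event $\mathcal G$ fails or $\beta S_j>1$. Call the process *active* until then, and let $(S_*,z_*)$ be its final value. While it is active, (7) gives $1+S_j\le2/\beta$ and $\sqrt{S_j}\le d_j$.

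Expanding squares and using (8), (9), and $2zS\le z^2/\beta+\beta S^2$, we get

$$ES_{j+1}^2\le(1+C\varepsilon_j/\beta)ES_j^2,$$

$$Ez_{j+1}^2\le(1+C\varepsilon_j/\beta)Ez_j^2+C\varepsilon_j\beta\,ES_j^2.$$

Since $\sum_j\varepsilon_j/\beta\lesssim1$, iteration yields $ES_j^2\lesssim S_0^2$ and $Ez_j^2\lesssim\kappa^2$ for all $j$. The probability of ever freezing is at most

$$\beta^2ES_*^2+C\sum_j\varepsilon_j^2ES_j^2\lesssim\kappa^2.$$

Outside this event, the process records the true values.

Summing the first bound in (8) gives $ES_j=S_0(1+O(1/K+\kappa))$. By Cauchy–Schwarz, the frozen paths contribute $O(S_0\kappa)$ to this mean. Summing the first bound in (9) now gives

$$Ez_*=\sum_j\varepsilon_jE[S_j1_{\text{active at }j}]+O\left(\beta\,\frac{S_0+S_0^{3/2}}K+\beta\kappa(1+S_0)\right).$$

The right side is $\kappa\,(1+O(1/K+\kappa+\sqrt{S_0}/K))$. Finally, $\sqrt{S_0}/K\le\sqrt\kappa$ by (7). ■

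## Appendix IV: Proof of Theorem 2

Write $w=w_n$. We first show that misalignment in an intermediate dimension cannot be repaired later.

*Lemma 3:* Let $V$ be a uniformly random subspace of dimension $\ell\ge K$. Suppose that, with probability at least $p$, the compression $T$ of $\Sigma$ to $V$ has a unit eigenvector $u$ with $0<t\le\sin\angle(u,\Pi_Vw)\le1/\sqrt2$. Then, for every $f$,

$$\Pr\{\sin\angle(f(\widetilde\Sigma),P^Tw)\ge ct\}\ge p/4.$$

*Proof:* Draw $P$ as a uniform frame in $V$, and condition on a $V$ with the stated property. Put $v=\Pi_Vw$ and $F=I-2uu^T$. The frame $FP$ has the same law as $P$. It also gives the same $\widetilde\Sigma$, because $F$ commutes with $T$. Thus $(\widetilde\Sigma,P^Tv)$ and $(\widetilde\Sigma,P^TFv)$ have the same law, while $\sin\angle(v,Fv)\ge t$.

The restriction of $P^T$ to $\operatorname{span}(v,Fv)$ has the law of $G_1(G^TG)^{-1/2}$, where $G$ is an $\ell\times2$ standard Gaussian matrix and $G_1$ consists of its first $K$ rows. The condition numbers of Gaussian $r\times2$ matrices, $r\ge2$, form a tight family, since each is finite almost surely and they tend to one as $r\to\infty$. The restriction therefore has condition number at most $C$ with probability at least $1/2$.

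A linear map on a plane reduces the sine of an angle by a factor of at most its condition number. On this event, $\sin\angle(P^Tv,P^TFv)\ge t/C$, so $f(\widetilde\Sigma)$ is at sine distance at least $t/(2C)$ from one of the two vectors. The two alternatives have equal probability, so each has conditional probability at least $1/4$. ■

Let $\kappa(\ell)$ denote (2) with $K$ replaced by $\ell$. We may assume $\kappa(K)>0$.

*Lemma 4:* The hypothesis of Lemma 3 holds with $\ell=N-1$, $p=c$, and $t=c\min\{1,\sqrt{\kappa(N-1)}\}$.

*Proof:* Let $d=N-1$ and $A=(\lambda_n-\Sigma)^{-1}$ on $w^\perp$. Put $\bar a=\operatorname{tr}A/d$, $B=A-\bar aI$, and $\sigma=|\operatorname{tr}A|+\|B\|_F$. Then $\|A\|_F\le\sigma$ and

$$\|B\|_F/\sigma\asymp\min\{1,\sqrt{\kappa(N-1)}\}.$$

Take $V=(g_0w+h)^\perp$, where now $g_0$ and $h\in w^\perp$ are independent standard Gaussians. We have

$$E(h^TAh)^2\asymp\sigma^2,\qquad E\big[|h|^2|\Pi_{h^\perp}Bh|^2\big]=d\|B\|_F^2,$$

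and the last integrand is a polynomial of degree four. By Proposition 2 and Markov's inequality, with probability at least $1/2$,

$$|h|^2\asymp d,\qquad |h^TAh|\asymp\sigma,\qquad |Ah|\lesssim\sigma,\qquad |Bh|\asymp|\Pi_{h^\perp}Bh|\asymp\|B\|_F.$$

Suppose also that $\epsilon/2\le|g_0|\le\epsilon$, for a small $\epsilon$ fixed below.

Put $y(r)=rA(I-rA)^{-1}h$. For $|r|\sigma\le1/2$, we have $h^Ty(r)=r\,h^TAh+O(r^2\sigma^2)$. For small $\epsilon$, the equation $h^Ty(r)=g_0^2$ therefore has a root with $|r|\asymp\epsilon^2/\sigma$. The vector $\xi=-g_0w+y(r)$ lies in $V$ and satisfies $(\lambda_n-r-\Sigma)\xi=r(g_0w+h)$. It is thus an eigenvector of the compression.

The component of $\xi$ in $\operatorname{span}(w,h)$ is parallel to $\Pi_Vw$ and has length $(g_0^2+g_0^4/|h|^2)^{1/2}\asymp\epsilon$. Also,

$$y(r)-\frac{r\bar a}{1-r\bar a}h=\frac r{1-r\bar a}(I-rA)^{-1}Bh=r\big(Bh+O(\epsilon^2|Bh|)\big).$$

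The remaining component of $\xi$ therefore has length $\asymp|r|\|B\|_F$. Hence $\tan\angle(\xi,\Pi_Vw)\asymp\epsilon\|B\|_F/\sigma$, with constants independent of $\epsilon$. Fix $\epsilon$ so small that this angle is at most $\pi/4$. ■

We now prove Theorem 2. Replacing $\Sigma$ by $-\Sigma$ if necessary, assume $m_n\ge0$. Choose absolute constants $K_1\ge100$ large and $c_1>0$ small.

Suppose that $K_1\le\ell<N$ and $\kappa(\ell)\le c_1$. By Lemma 2, the squared sine $z$ in dimension $\ell$ satisfies $Ez\ge\kappa(\ell)/2$ and $Ez^2\lesssim\kappa(\ell)^2$. The Paley–Zygmund inequality gives $\Pr\{z\ge\kappa(\ell)/4\}\ge c$, while $\Pr\{z>1/2\}\lesssim c_1^2$. For small $c_1$, the hypothesis of Lemma 3 thus holds with $t=\sqrt{\kappa(\ell)}/2$ and an absolute $p$.

Let $\ell$ be the least integer in $[\max\{K,K_1\},N-1]$ with $\kappa(\ell)\le c_1$, if there is one. There are three cases.

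- If $\ell=K$, then $\kappa(\ell)=\kappa(K)$.
- If $\ell=K_1>K$, then $\kappa(\ell)\ge\kappa(K)/K_1^2$ by (7).
- Otherwise, $\kappa(\ell)\ge\kappa(\ell-1)/4>c_1/4$.

In each case $\kappa(\ell)\gtrsim\min\{1,\kappa(K)\}$, and Lemma 3 finishes the proof.

If there is no such $\ell$, then $N\le K_1$ or $\kappa(N-1)>c_1$. Either way, $\min\{1,\kappa(N-1)\}\gtrsim\min\{1,\kappa(K)\}$, and Lemmas 3 and 4 apply. ■

## Appendix V: Proofs of Theorem 1 and the Corollaries

*Theorem 1(a):* The lower bounds follow from Theorem 2. The upper bounds and (4) are trivial for $\kappa_k>1$, and otherwise follow from Lemma 2 when $K\ge100$. It remains to prove, for $K<100$ and $\kappa_k\le1$, that

$$E\sin^p\omega_k\lesssim\kappa_k^{p/2}\qquad\text{for }p\in\{1,2\},\ K>2p.\tag{16}$$

For such $K$, the case $p=2$ also implies (4).

First compress $\Sigma$ to a uniformly random subspace $V$ of dimension $\min\{N,100\}$. By (7), $S_0\lesssim\kappa_k$. Apply Lemma 2 if $N>100$; otherwise $V=\mathbb R^N$. Off an event of probability $O(\kappa_k^2)$, the $k$th eigenvalue of the compression $T$ is admissible, and the expectation of $S+z$ over the remaining outcomes is $O(\kappa_k)$.

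Condition on such an outcome, and draw $P$ uniformly in $V$. If $S>1/4$, then $\sin\omega_k\le2\sqrt S$. If $S\le1/4$, then $A$ is positive definite, so $k=1$. After rescaling,

$$T=(\theta-1)I+uu^T+\Delta,\qquad \|\Delta\|\le2\sqrt S.$$

As in [1], we compare with the single-spike matrix. Proposition 1 and the triangle inequality give

$$\sin\omega_1\le\frac{4\sqrt S}{|P^Tu|^2}+\frac{\sqrt z}{|P^Tv|}.$$

Both $|P^Tu|^2$ and $|P^Tv|^2$ have the beta law with parameters $K/2$ and $(\dim V-K)/2$. Its moment of order $-p$ is finite for $K>2p$, and is uniformly bounded because $\dim V\le100$. Averaging proves (16). ■

*Corollary 3:* If $m_n>0$, use Proposition 3 and Theorem 1(a). If $m_n<0$, apply them to $-\Sigma$, which reverses the order of both the eigenvalues and the Ritz values. ■

*Theorem 1(b):* If $\kappa_k$ exceeds a small absolute constant, use Theorem 2. Otherwise $m_k<0$, and Corollary 3 applies with $j=k-N+K\ne k$. Since $u_j\perp u_k$, we have $\cos\omega_k\le\sin\angle(u_j,v_k)$. Hence $E\sin\omega_k\ge1-C\sqrt{\kappa_k}\ge1/2$. ■

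*Corollary 1:* The numbers $x_i=\delta_1/(\lambda_1-\lambda_i)$, $i\ge2$, have mean $\bar x\ge1$. Therefore

$$S_0=\sum_{i\ge2}\frac{(x_i-\bar x)^2}{\bar x^2}\le\sum_{i\ge2}(x_i-1)^2\le\frac{\sum_{i\ge2}\delta_i^2}{(\lambda_1-\lambda_2)^2}.$$

Apply (7) and (3). ■

*Corollary 2:* The square root in (6) is at most one, so (6) follows from Theorem 1 and Proposition 3. As the two eigenvalue ratios grow, $\lambda_k/(\lambda_k-\lambda_i)$ tends to zero for $i<k$ and to one for $i>k$. Then $m_k$ is eventually positive, and $\kappa_k$ tends to the lower bound of Proposition 3. The upper bound in (3) completes the proof. ■
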